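# Auditing the Coin: Asynchronous Byzantine Agreement with Optimal Resilience and Near-Quadratic Latency via Predictable Trackers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous Byzantine agreement against an adaptive, computationally unbounded adversary that sees the entire state of the system. At the optimal resilience $n=3f+1$, the best expected latency known to us is $\widetilde O(n^{12})$, due to Huang, Pettie, and Zhu (2024). Even with $f<n/400$ and exponential local computation, it is $\widetilde O(n^{2.5})$, due to King and Saia (2016). We give a protocol for every $f<n/3$ with expected latency $O(n^2\log^2n)$ and polynomial local computation. It never errs and terminates with probability one. The protocol's coin score adapts a loss that Hu and Simchi-Levi (2026) introduced for nonconvex optimization. Every fresh coin is scored against a predictable tracker, the scores are accumulated without discounting, and an online learner selects which players may flip. A potential identity shows that prolonged disagreement forces the scores upward, and the learner has static regret $O(n\log n)$ against the set of good players.

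## 1 Introduction

In Byzantine agreement, $n$ players must agree on one of their input bits although up to $f$ of them behave arbitrarily. Agreement requires $f<n/3$ (Pease et al., 1980), and in an asynchronous network it also requires randomness (Fischer et al., 1985). Ben-Or (1983) and Bracha (1987) gave protocols for the full-information model, which has neither private channels nor cryptography and lets the adversary choose its victims during the execution. Bracha's protocol tolerates every $f<n/3$, but both protocols take exponential expected time when $f=\Theta(n)$.

Polynomial protocols came thirty years later and rely on fraud detection. The players repeatedly add up local coin flips and use the sign of the sum as a common coin. Bad players can spoil any one attempt, but spoiling many leaves statistical evidence. King and Saia (2016, 2018) developed this approach for a small constant fraction of bad players. Huang, Pettie, and Zhu (2022, 2024) extended it to $f<n/4$ and then to $f<n/3$.

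The added resilience was expensive: the latency grew from $\widetilde O(n^{2.5})$ to $\widetilde O(n^{12})$. These protocols test only each player's total in each attempt, and they collect their correlations afresh in many successive blocks of attempts. They leave the following question open.

> *Can optimal resilience be achieved, with polynomial computation, at a latency no worse than the best known for a small constant fraction of bad players?*

We show that it can, and we improve the low-resilience bound as well. For every $n\ge 3f+1$, our protocol satisfies
$$\mathbb E[\text{latency}]=O(n^2\log^2 n).$$

| Protocol | Resilience | Expected latency | Local computation |
|---|---|---|---|
| Bracha (1987) | $f<n/3$ | $2^{O(n)}$ | polynomial per round |
| King and Saia (2016, 2018) | $f<n/400$ | $\widetilde O(n^{2.5})$ | exponential |
| King and Saia (2016, 2018) | $f$ about $10^{-9}n$ | $\widetilde O(n^{3})$ | polynomial |
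| Huang et al. (2024) | $n=(3+\epsilon)f$ | $\widetilde O(n^4/\epsilon^8)$ | polynomial |
| Huang et al. (2024) | $f<n/3$ | $\widetilde O(n^{12})$ | polynomial |
| **Theorem 6.1** | $f<n/3$ | $O(n^2\log^2n)$ | polynomial |

We do not prove a matching lower bound, so the exact latency of the problem remains open.

Our coin score adapts the loss in the online-to-nonconvex conversion of Hu and Simchi-Levi (2026). Their learner chooses a preconditioner $U$, which is scored by the loss $-\langle s_t,Um_t\rangle$ between a fresh sample $s_t$ and a predictable tracker $m_t$. A potential of the tracker controls the cumulative loss, so one fixed comparator serves for the whole horizon.

We take the sample to be a single coin flip and the tracker to be the running sum that its author has seen. To keep the players divided, the adversary must pull the sum back to zero, so the coins must be negatively correlated with their trackers. A fair coin has no such correlation, and this evidence therefore points at an individual. The adversary's only alternative is to cancel coins that it pretends not to have seen. Such pairs of coins are sparse, which makes their test much less noisy than a test on totals.

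## 2 Related Work

Four lines of research bear on our result: fraud detection, randomized consensus in other models, communication primitives, and learning from cumulative scores.

**Fraud detection.** The closest work is Huang, Pettie, and Zhu (2024), from which we take three ideas. Suspicious correlations are attributed to pairs of players. Both members of a pair lose the same weight, so good players never lose more than bad ones. An offset added to the coin forces the adversary to keep the total near zero. Our additions are the scoring of individual coins, the separation of causally ordered pairs from concurrent ones, and a weight update that never restarts the scores.

**Randomized consensus in other models.** Efficient protocols are known with private channels (Canetti and Rabin, 1993; Abraham et al., 2008) and against a static adversary (Kapron et al., 2010). For crash faults, Bracha and Rachman (1991) take the majority of $\Theta(n^2)$ flips, and Attiya and Censor (2008) add a stop flag. Our coin has the same shape. For $f=\Theta(n)$, crash faults already force $\widetilde\Omega(n^2)$ coin flips (Aspnes, 1998) and $\widetilde\Omega(\sqrt n)$ rounds (Bar-Joseph and Ben-Or, 1998).

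**Communication primitives.** We use reliable broadcast and validation (Bracha, 1987), quorum acknowledgments (Attiya et al., 1995), and broadcasts that name their causal past (Keidar et al., 2021). Repeated averaging is a standard route to approximate agreement (Dolev et al., 1986; Abraham et al., 2004).

**Learning from cumulative scores.** We borrow the tracker loss of Hu and Simchi-Levi (2026), but none of their theorems. Byzantine-robust learning also accumulates evidence about workers over time (Alistarh et al., 2018; Karimireddy et al., 2021; Kane et al., 2024). Alon et al. (2024) identify a player who manipulates a random walk when the order of moves is public. Our learner uses the local-ratio step of Bar-Yehuda and Even (1985).

## 3 Notations and Paper Structure

The players are $[n]=\{1,\dots,n\}$. For $u\in\mathbb R^n$ and $S\subseteq[n]$, let $u(S)=\sum_{i\in S}u(i)$, and let $\mathbf 1_S$ be the indicator vector of $S$. We set $\operatorname{sign}(0)=1$. Logarithms are natural unless a base is shown.

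Section 4 describes the model and the communication layer. Section 5 gives the protocol, Section 6 states its guarantees, and Section 7 discusses what remains open. Appendix A lists the two external tools, and Appendix B contains all proofs.

## 4 Problem Setup

Each player holds an input in $\{-1,1\}$ and can flip fair local coins.

**Assumption 4.1 (Network).** We have $f\ge1$ and $n\ge3f+1$. Every two players share an authenticated channel. The adversary schedules all deliveries, but it must eventually deliver each message between good players.

**Assumption 4.2 (Adversary).** The adversary is computationally unbounded. It sees all states, all messages, and each coin as soon as it is flipped. It may corrupt up to $f$ players at times of its choice, and it controls them from then on.

A player is *good* if it is never corrupted. We write $G$ for the set of good players and $B=[n]\setminus G$.

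**Definition 4.3.** A protocol solves Byzantine agreement if the following hold.

- No two good players decide differently.
- If all good players have the same input, none decides otherwise.
- With probability one, all good players decide.

To measure *latency*, suppose that all players start at time $0$, local computation is instantaneous, and each message between good players takes at most one time unit. The latency is the time by which all good players have decided. Players have no clocks.

**Records.** All communication uses reliable broadcast (Lemma A.1). Each player broadcasts a numbered sequence of *records*. A record carries $n$ counters that specify a prefix of every player's sequence, and the union of these prefixes is its *past*. A set of records is *closed* if it contains the past of each of its members.

A record is either a *receipt*, which has no further content, or a *step* of the protocol. A step $e$ is *confirmed* in a set $W$ if $W$ contains records by $n-f$ distinct authors that each have $e$ in their past.

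A record is *legal* if its past is closed and meets the author's own sequence in exactly the earlier records. A legal step must satisfy two more conditions.

1. The author's previous step, if there is one, is confirmed in its past.
2. Its content is what Algorithm 1 prescribes for that past. For a coin, either sign is allowed.

A good player *accepts* a record once the record has been delivered, its whole past has been accepted, and it is legal. The past of a new record by a good player consists of everything that player has accepted, together with its own earlier records. A good player issues a receipt whenever it accepts a step, and it issues its next step as soon as one is legal.

A record is *valid* if some good player accepts it at some time. Valid steps of bad players therefore follow the protocol, except that their coins need not be random.

## 5 Algorithm

The protocol runs in iterations, grouped into *epochs* of $J$ consecutive iterations. With high probability one epoch suffices. We set
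$$L=160n^2,\qquad \ell=\lceil40\log(5n)\rceil,\qquad J=5n\ell^2,\qquad H=\lceil\log_2(192L)\rceil,\qquad\gamma=\frac1{4n}.$$
Note that $\ell\ge120$.

In iteration $r$, player $p$ first obtains an *offset* $b_r^p\in[-3L,3L]$ and a *credit vector* $u_r^p\in[0,1]^n$. The players with enough credit then flip about $L$ coins in total.

Let $e$ be a coin of player $p$ in iteration $r$, with value $s_e\in\{-1,1\}$. Let $V(e)$ be the set of coins of iteration $r$ in its past. Define
$$t_e=|V(e)|,\qquad \kappa_e=1+\frac{t_e}{L},\qquad m_e=b_r^p+\sum_{e'\in V(e)}s_{e'}.$$
The *tracker* $m_e$ is fixed before $s_e$ is flipped. The protocol ensures $t_e<L$, so $\kappa_e\in[1,2]$.

Two distinct coins are *concurrent* if they belong to the same iteration and neither is in the past of the other. We score single coins and concurrent pairs by
$$a(e)=-\kappa_es_em_e-\frac{m_e^2}{4L},\qquad c(e,e')=-\max\{\kappa_e,\kappa_{e'}\}\,s_es_{e'}-\frac1{16n}.$$

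Fix an epoch and a finite closed set $W$, and consider only the coins of that epoch in $W$. Let $A_i(W)$ be the sum of $a(e)$ over the coins of player $i$. Let $C_{ij}(W)$ be the sum of $c(e,e')$ over the concurrent pairs with authors $i$ and $j$. A *run* is a sequence of consecutive coins of one player in one iteration. The set $W$ shows the following *alarms*:

- $\{i\}$, if $A_i(W)>4L\ell$, or if some run of $k$ coins of $i$ has a sum of absolute value greater than $\sqrt{\ell k}$;
- $\{i,j\}$, if $C_{ij}(W)>32n\ell^2$.

---

**Algorithm 1: Byzantine Agreement via Predictable Trackers** (code for player $p$)

Here $W$ is the past of the step being issued. Each step waits until the previous step of $p$ is confirmed in $W$. Ties are broken lexicographically.

Issue the input as a step. Then, for $r=1,2,\dots$:

1. **Propose.** Issue $\mathrm{state}(r,0)=(3Lv,u)$, where $v$ and $u$ are as follows.
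   - If $r=1$, wait until $W$ holds $n-f$ inputs, and let $v$ be the sign of the sum of the inputs in $W$.
   - If $r>1$, let $v$ be the sign of $b_{r-1}^p$ plus the sum of the coins of iteration $r-1$ in $W$.
   - If $r$ opens an epoch, let $u=\mathbf 1_{[n]}$. Otherwise let $u$ be the vector in the stop of $p$ from iteration $r-1$.
2. **Average.** For $k=1,\dots,H$, wait until $W$ holds $n-f$ steps $\mathrm{state}(r,k-1)$, and issue the average of exactly $n-f$ of them as $\mathrm{state}(r,k)$. Write $(b_r^p,u_r^p)$ for $\mathrm{state}(r,H)$.
3. **Decide.** If $p$ decided in iteration $r-1$, issue no further steps, but keep relaying broadcasts and issuing receipts. Otherwise, if $|b_r^p|=3L$, decide $\operatorname{sign}(b_r^p)$ and continue.
4. **Flip.** Let $u=u_r^p$. Until $p$ has issued a *stop* in this iteration, apply the first applicable rule below, and wait if none applies.
   - (a) If $W$ holds a stop of iteration $r$, issue a stop with the same vector.
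   - (b) If $W$ holds at least $L$ coins of iteration $r$, or if $u([n])<n-2f$, issue a stop with the vector $u$.
   - (c) If $W$ shows an alarm $S$ for the current epoch with $\mu:=\min_{i\in S}u(i)\ge\gamma$, issue a stop with the vector $u-\mu\mathbf 1_S$.
   - (d) If $u(p)\ge2\gamma$, flip a fair coin and issue it.

---

The offset provides safety. An offset near $\pm3L$ outweighs all coins of an iteration, so one decision fixes every later preference. For any other offset, all players see nearly the same total at the end of the iteration. They can be split only if that total is within about $n$ of zero.

The scores make such splits costly. The first term of $a(e)$ is the loss of Hu and Simchi-Levi with the scalar preconditioner $\kappa_e$. The second term compensates for its variance, which prevents the adversary from framing a good player by making the tracker large. The slow growth of $\kappa_e$ pays for this compensation, much as the leakage term does in their nonsmooth analysis.

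The credits form the online learner. Thresholding them gives a diagonal $0/1$ preconditioner that selects whose coins enter the sum. The players cannot agree on this selection exactly, because that would itself be an agreement problem. They agree on the credits approximately instead, and the gap between the thresholds $\gamma$ and $2\gamma$ absorbs the error.

## 6 Theoretical Guarantee

Our main result is the following.

**Theorem 6.1.** Under Assumptions 4.1 and 4.2, Algorithm 1 solves Byzantine agreement. Its latency is $O(n^2\log^2n)$, both in expectation and with probability at least $1-n^{-2}$. The expected number of valid steps is $O(n^3\log^2n)$, and good players initiate $O(n^4\log^2n)$ reliable broadcasts in expectation. Local computation is polynomial in $n$ and the number of bits received.

The proof separates the conversion from the learner. We use three terms.

- Iteration $r$ *fails* if both offsets $3L$ and $-3L$ occur among the valid steps $\mathrm{state}(r+1,0)$.
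- An iteration is *short* if it has a valid stop and fewer than $L$ valid coins.
- An epoch is *clean* if no finite closed set of valid records shows an alarm $S\subseteq G$ for it.

Charge the learner one unit for each short iteration, and let $\mathrm{Reg}$ be its total charge in an epoch. In a clean epoch, the fixed comparator that selects exactly $G$ never raises an alarm. We therefore call $\mathrm{Reg}$ the static regret of the learner.

**Theorem 6.2 (Conversion).** In every execution, if the first $k$ iterations of an epoch fail, then
$$k\le3n\ell^2+2\,\mathrm{Reg}.$$

**Proposition 6.3 (Regret).** In a clean epoch, $\mathrm{Reg}\le1+4n\log(1+4n)\le n\ell$.

**Remark.** Latency is sometimes measured by chains of dependent steps rather than by time. The bound on valid steps in Theorem 6.1 limits the longest such chain to $O(n^3\log^2 n)$ steps in expectation, under any schedule.

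**Proof sketch of Theorem 6.1.** Expand the square of an iteration's total, with weights $\kappa$, into diagonal terms, causally ordered pairs, and concurrent pairs. In a failed iteration the total is small, so the last two groups must cancel the diagonal. If the iteration has $N$ coins, this gives
$$\sum_e a(e)+\sum_{\{e,e'\}}c(e,e')\ge\frac N4-4n^2.$$
A player who sees an alarm among the selected players cannot flip. Consequently, all scores of an epoch add up to at most $100n^3\ell^2$, which yields Theorem 6.2.

The scores of good players are controlled by exponential supermartingales, so an epoch is clean with high probability. Proposition 6.3 then shows that its $J$ iterations cannot all fail. In a clean epoch more than $n/3$ good players remain selected, so each iteration takes $O(L/n)=O(n)$ time.

## 7 Discussion

Fraud detection needs neither separate blocks of tests nor slack in the resilience. Scoring each coin against what its author had seen turns the adversary's corrections into evidence that can be kept for the whole execution. The condition $n\ge3f+1$ enters the learner through one linear inequality against the fixed comparator, and averaging preserves that inequality exactly.

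Our protocol uses $\widetilde O(n^3)$ coin flips, whereas the lower bound for crash faults is $\widetilde\Omega(n^2)$. The extra factor arises because the bad players may spoil about $n$ iterations before the scores expose them. We do not know whether every protocol must pay this factor.

## Appendix A: Mathematical Tools

**Lemma A.1 (Reliable broadcast; Bracha, 1987).** For $n>3f$, there is a deterministic broadcast protocol with the following properties in each instance.

1. Each good player delivers at most one message, and all good players that deliver agree on it. If the sender is good, it is a message that the sender has broadcast.
2. If a good sender broadcasts at time $t$, all good players deliver by time $t+3$.
3. If a good player delivers at time $t$, all good players deliver by time $t+2$.

Without a bound on delays, properties 2 and 3 hold with "eventually" in place of the deadlines. The constants count the protocol's three phases and its one step of amplifying "ready" messages.

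**Lemma A.2 (Ville, 1939).** A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.

We also use $\mathbb E[e^{zs}]=\cosh z\le e^{z^2/2}$ for a fair sign $s$.

## Appendix B: Proofs in Section 6

All records in this appendix are valid, except in the proof of Lemma B.9. We write $E_r$ for the set of coins of iteration $r$. By rule (b), every coin has $t_e<L$, so each player has at most $L$ coins in $E_r$. If $e'\in V(e)$, then $t_{e'}<t_e$. For a step $e$, we write $e^+$ for the next step of its author.

We begin with the properties of the communication layer.

**Lemma B.1.** If $d^+$ and $e^+$ exist, then $d$ is in the past of $e^+$, or $e$ is in the past of $d^+$.

*Proof.* The step $d$ is confirmed in the past of $d^+$, and $e$ is confirmed in the past of $e^+$. The two sets of $n-f$ confirming authors intersect. Hence some player has a record $\rho$ in the past of $d^+$ with $d$ in its past, and a record $\rho'$ in the past of $e^+$ with $e$ in its past.

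Suppose that $\rho$ is not later than $\rho'$ in that player's sequence. By closedness, $d$ is in the past of $\rho'$, and hence in the past of $e^+$. The other case is symmetric. ∎

**Lemma B.2.** Every $\mathrm{state}(r,H)$ is a convex combination of steps $\mathrm{state}(r,0)$. Any two steps $\mathrm{state}(r,H)$ differ by at most $1/32$ in the offset and by at most $\gamma/(4n)$ in each credit.

*Proof.* The first claim is immediate. Two sets of $n-f$ authors each have at most $f$ members outside the other. Each averaging level therefore multiplies the range of each coordinate by at most $f/(n-f)\le1/2$. The initial ranges are at most $6L$ and $1$, and $2^{-H}\le1/(192L)$. ∎

The next lemma says that the coins of an iteration are almost totally ordered.

**Lemma B.3.**

(a) Let $F\subseteq E_r$ be nonempty, with $V(e)\subseteq F$ for all $e\in F$. Then $|F|\le\max_{e\in F}t_e+2n$. In particular, $|E_r|<2L$.

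(b) The past of any $\mathrm{state}(r+1,0)$ misses at most $n$ coins of $E_r$.

*Proof.* (a) The coins of each player in $F$ are consecutive steps. If no player has two of them, then $|F|\le n$. Otherwise, among the players' second-to-last coins in $F$, choose $d$ with the largest $t_d$.

Let $e$ be the third-to-last coin in $F$ of any player. Then $e^+$ is a second-to-last coin, so $t_{e^+}\le t_d$ and $d\notin V(e^+)$. Lemma B.1 gives $e\in V(d^+)$. Thus $V(d^+)$ misses at most two coins of each player in $F$.

(b) Let $d$ be the stop that precedes the given state, so that this state is $d^+$. Let $e\in E_r$ be a coin that is not its author's last in $E_r$. Then $e^+$ is a coin, so by rule (a) its past does not contain $d$. By Lemma B.1, $e$ is in the past of $d^+$. ∎

**Lemma B.4 (Safety).** If some $\mathrm{state}(r,H)$ has offset $3Lv$ with $v\in\{-1,1\}$, then every state of every later iteration has offset $3Lv$. Consequently, the first two conditions of Definition 4.3 hold in every execution.

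*Proof.* By Lemma B.2, every $b_r^p$ satisfies $vb_r^p\ge3L-1$. Since $|E_r|<2L$, every $\mathrm{state}(r+1,0)$ has offset $3Lv$, and so do all their averages. Induction proves the first claim. Applying it to the earliest such $r$ shows that all decisions agree.

Suppose that all good players have input $v$. Any set of at least $n-f$ inputs then has a strict majority for $v$. Hence every state of iteration $1$ has offset $3Lv$, and all decisions equal $v$. ∎

We now turn to the scores. The following potential identity is the core of the conversion.

**Lemma B.5 (A failed iteration raises the scores).** If iteration $r$ fails and $N=|E_r|$, then
$$\sum_{e\in E_r}a(e)+\sum_{\{e,e'\}\subseteq E_r\ \mathrm{concurrent}}c(e,e')\ \ge\ \frac N4-4n^2 .$$

*Proof.* Let $b$ be any one of the offsets $b_r^p$. For integers $t\ge1$, put
$$M_t=b+\sum_{e\in E_r:\,t_e<t}s_e,\qquad M=b+\sum_{e\in E_r}s_e .$$
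Then $M_t=M$ for $t\ge L$.

**Step 1: the total is small.** By Lemmas B.2 and B.3(b), each $\mathrm{state}(r+1,0)$ takes the sign of a number within $n+1/32$ of $M$. Both signs occur, so $|M|\le2n$.

**Step 2: the identity.** For all $e,e'\in E_r$, including $e=e'$,
$$\max\{\kappa_e,\kappa_{e'}\}=2-\frac1L\sum_{t=1}^L\mathbb 1\{t_e<t,\ t_{e'}<t\}.$$
If $e'\in V(e)$, this maximum equals $\kappa_e$. Expanding the squares therefore gives
$$2M^2-\frac1L\sum_{t=1}^LM_t^2=b^2+\sum_e\kappa_e+2\sum_e\kappa_es_e\Big(b+\sum_{e'\in V(e)}s_{e'}\Big)+2\sum_{\mathrm{concurrent}}\max\{\kappa_e,\kappa_{e'}\}s_es_{e'} .$$
The term in parentheses is within $1/32$ of $m_e$, and $1\le\kappa_e\le2$. Using Step 1 and $b^2\ge0$, we obtain
$$-\sum_e\kappa_es_em_e-\sum_{\mathrm{concurrent}}\max\{\kappa_e,\kappa_{e'}\}s_es_{e'}\ \ge\ \frac N2-\frac N{16}-4n^2+\frac1{2L}\sum_{t=1}^LM_t^2 .\tag{1}$$

**Step 3: the compensation terms.** List the coins as $e_1,\dots,e_N$ in nondecreasing order of $t_e$. Then $V(e_k)\subseteq\{e_1,\dots,e_{k-1}\}$. Applying Lemma B.3(a) to $\{e_1,\dots,e_k\}$ yields
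$$t_{e_k}<k\le t_{e_k}+2n .$$
The coin $e_k$ is concurrent with $k-1-t_{e_k}<2n$ earlier coins of the list. Hence there are at most $2nN$ concurrent pairs, and their terms $1/(16n)$ add up to at most $N/8$.

The set $\{e\in E_r:t_e<k\}$ contains $V(e_k)$, and by Lemma B.3(a) it has at most $k-1+2n$ elements. It thus has at most $4n-1$ elements outside $V(e_k)$. It follows that $|m_{e_k}-M_k|\le4n$, and so $m_{e_k}^2\le2M_k^2+32n^2$. For $k>L$ we have $M_k^2\le4n^2$. Therefore
$$\frac1{4L}\sum_em_e^2\le\frac1{2L}\sum_{t=1}^LM_t^2+\frac{10n^2N}{L}=\frac1{2L}\sum_{t=1}^LM_t^2+\frac N{16}.\tag{2}$$
Subtracting (2) and the bound $N/8$ from (1) proves the lemma. ∎

The next two lemmas bound the scores from above, for bad players as well as good ones.

**Lemma B.6.** For every run $e_1,\dots,e_k$ and every $\kappa\in[1,2]$,
$$\Big|\sum_{h=1}^k\max\{\kappa,\kappa_{e_h}\}\,s_{e_h}\Big|\le\sqrt{8\ell k}.$$
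The same bound holds for the coins flipped by a player that has not yet been corrupted.

*Proof.* A player $p$ flips only if its own credit is at least $2\gamma$ and rule (c) does not apply. So the past of $e_k$ does not show the alarm $\{p\}$. A suffix of the run of length $h$ therefore has a sum of absolute value at most
$$\sqrt{\ell(h-1)}+1\le\sqrt{(\ell+1)h}\le\sqrt{2\ell k}.$$
The weights are nondecreasing and lie in $[1,2]$. The weighted sum is thus a nonnegative combination of suffix sums whose coefficients add up to at most $2$. ∎

**Lemma B.7 (The scores are capped).** Over the first $k$ iterations of an epoch, the scores of all coins and all concurrent pairs add up to at most $100n^3\ell^2$.

*Proof.* Consider only the coins of these iterations.

If player $i$ has a coin, let $e$ be its last one. The past of $e$ does not show the alarm $\{i\}$, so the earlier coins of $i$ score at most $4L\ell$ in total. Maximizing over $m_e$ gives $a(e)\le\kappa_e^2L\le4L$. Hence the coins of $i$ score at most $8L\ell$.

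Now fix $i\ne j$. Let $r$ be the last iteration in which both have a coin. If there is none, they have no concurrent pairs. Let $e$ and $e'$ be the last coins of $i$ and $j$ in $E_r$. Apply Lemma B.1 to the steps that precede $e$ and $e'$. After exchanging names if necessary, the past $W$ of $e$ contains all steps of $i$ before $e$ and all steps of $j$ before $e'$.

Both players flip in iteration $r$, so $u_r^i(i)\ge2\gamma$ and $u_r^j(j)\ge2\gamma$. Lemma B.2 gives $u_r^i(j)\ge\gamma$. Since rule (c) did not apply to $W$, we have $C_{ij}(W)\le32n\ell^2$.

Every concurrent pair of $i$ and $j$ that is not contained in $W$ involves $e$ or $e'$. The coins of one player that are concurrent with a fixed coin form a run, because those in its past form a prefix and those that have it in their past form a suffix. The pairs involving $e$ thus correspond to one run of $j$. The remaining pairs correspond to at most one run of $i$. By Lemma B.6, the total score of the pair of players is at most
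$$32n\ell^2+2\sqrt{8\ell L}\le104n\ell^2 .$$

Summing over players and pairs gives $1280n^3\ell+52n^3\ell^2\le100n^3\ell^2$, since $\ell\ge120$. ∎

**Proof of Theorem 6.2.** Let $R\le\mathrm{Reg}$ of the first $k$ iterations be short. A failed iteration has a stop, so each of the other $k-R$ iterations has at least $L$ coins. By Lemma B.5, each of those scores at least $36n^2$, and each short one scores at least $-4n^2$. Lemma B.7 gives
$$36(k-R)-4R\le100n\ell^2 ,$$
and hence $k\le3n\ell^2+2R$. ∎

We next analyze the learner. The fixed comparator enters through the following invariant.

**Lemma B.8.** In a clean epoch, every vector $u$ in a state or a stop satisfies
$$u(G)-u(B)\ge|G|-|B|\ge n-2f .$$

*Proof.* The first inequality is an equality for $\mathbf 1_{[n]}$. It is linear in $u$, so averaging and copying preserve it. In a clean epoch, each alarm has at most two members, and at least one of them is bad. Rule (c) therefore removes at least as much credit from $B$ as from $G$. ∎

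**Proof of Proposition 6.3.** Let $\bar u_r$ be the coordinatewise maximum of the vectors $u_r^p$. Every stop vector $z$ of iteration $r$ satisfies $0\le z\le\bar u_r$, so $\bar u_{r+1}\le\bar u_r$ within the epoch. The potential
$$\Psi_r=\sum_{i=1}^n\log\big(\bar u_r(i)+\gamma\big)$$
is therefore nonincreasing. It lies between $n\log\gamma$ and $n\log(1+\gamma)$.

Let $r$ be a short iteration other than the last short one in the epoch, so that $\bar u_{r+1}$ is defined. Rule (b) never applies in iteration $r$: there are fewer than $L$ coins, and Lemma B.8 gives $u([n])\ge n-2f$. Every stop vector $z$ thus comes from rule (c), directly or through copies. It has a coordinate $i$ with $z(i)=0$ and $\bar u_r(i)\ge\gamma$. Hence
$$\sum_{i=1}^n\frac{\bar u_r(i)-z(i)}{\bar u_r(i)+\gamma}\ge\frac12 .$$
This inequality is linear in $z$, so it also holds for every $u_{r+1}^p$. By Lemma B.2, replacing $u_{r+1}^p$ by $\bar u_{r+1}$ lowers the left side by at most $1/4$. Since $\log(1-x)\le-x$, we get $\Psi_{r+1}\le\Psi_r-1/4$.

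There are consequently at most $4n\log(1+1/\gamma)=4n\log(1+4n)$ such iterations. ∎

Randomness is needed only to show that epochs are clean.

**Lemma B.9.** For every $k\ge1$, the probability that none of the first $k$ epochs is clean is at most $n^{-2k}$.

*Proof.* A player flips at most $K=JL=800n^3\ell^2$ coins in an epoch. For each epoch we define a family of *tests*. A test is a nonnegative supermartingale, in the real-time order of the execution, that starts at $1$. It changes only when one of its players flips a coin of that epoch. It is frozen once it exceeds $e^{\ell/2}$ or one of its players is corrupted. All quantities are those computed locally by the flipping player.

*Tracker tests.* For each player $i$, multiply by $\exp(a(e)/(8L))$ at each of its coins. Both $m_e$ and $\kappa_e\le2$ are fixed before the flip, so the conditional mean of this factor is at most
$$\exp\Big(\frac{\kappa_e^2m_e^2}{128L^2}-\frac{m_e^2}{32L^2}\Big)\le1 .$$
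If $i$ is good and $A_i(W)>4L\ell$ for some $W$, this test exceeds $e^{\ell/2}$.

*Run tests.* Fix a player, a starting index, a length $h\le K$, and a sign. Put $\theta=\sqrt{\ell/h}$, and multiply by $\exp(\pm\theta s_e-\theta^2/2)$ at each of those $h$ coins. If a run of a good player raises an alarm, the corresponding test exceeds $e^{\ell-\ell/2}=e^{\ell/2}$.

*Pair tests.* Fix $i\ne j$ and $k_i,k_j\in[K]$. Consider only the first $k_i$ coins of $i$ and the first $k_j$ coins of $j$ in the epoch. Suppose that one of the two players is about to flip such a coin $e$. Let $F$ be the set of such coins of the other player that belong to the same iteration, have already been flipped, and are not in the past of $e$. The set $F$ is a run and is determined before the flip. Multiply by
$$\exp\Big(\lambda\sum_{e'\in F}c(e,e')\Big),\qquad\lambda=\frac1{64n\ell}.$$
By Lemma B.6, the conditional mean of this factor is at most
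$$\exp\Big(4\lambda^2\ell|F|-\frac{\lambda|F|}{16n}\Big)=1 .$$

If $i$ and $j$ are good, no coin of theirs can have a later-flipped coin of the other in its past. Each concurrent pair is therefore counted exactly once, at its later flip. A closed set $W$ contains a prefix of each player's coins. Hence $C_{ij}(W)>32n\ell^2$ implies that the test for those prefixes exceeds $e^{\ell/2}$.

An epoch has at most $4n^2K^2$ tests, and if it is not clean, one of them exceeds $e^{\ell/2}$. Choose one test from each of the first $k$ epochs. A flip changes at most one of the chosen tests, so their product is a supermartingale even when epochs overlap in time. By Lemma A.2 and a union bound, the probability in question is at most $(4n^2K^2e^{-\ell/2})^k$.

Finally, $\ell^4\le e^{\ell/4}$ and $e^{-\ell/4}\le(5n)^{-10}$ give
$$4n^2K^2e^{-\ell/2}\le2.56\cdot10^6\,n^8(5n)^{-10}\le n^{-2}.\qquad∎$$

It remains to bound the duration of an iteration. Let $r_0$ be the first iteration in which a good player decides, with $r_0=\infty$ if there is none. No good player retires before issuing $\mathrm{state}(r_0+1,H)$. Let $\tau_r$ be the time by which all good players have issued $\mathrm{state}(r,0)$.

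**Lemma B.10 (Progress).** We have $\tau_1\le6$. For every finite $r\le r_0+1$, all good players issue $\mathrm{state}(r,H)$ by time $\tau_r+6H$. For every finite $r\le r_0$, we have $\tau_{r+1}-\tau_r=O(n^2)$, and $\tau_{r+1}-\tau_r=O(n)$ if the epoch of $r$ is clean.

*Proof.* Suppose that a good player issues a record at time $t$. Each record in its past was accepted or issued by that player by time $t$. By Lemma A.1, all good players accept the new record by time $t+3$. If it is a step, their receipts confirm it by time $t+6$. This proves the first two claims.

Call a good player $i$ *selected* if $u_r^i(i)\ge2\gamma$, and let $g$ be the number of selected players. Fix a good player $p$.

If $u_r^p([n])<n-2f$, then $p$ stops by time $\tau_r+6H+6$. Otherwise $u_r^p(G)\ge n-3f\ge1$. Some good $i$ then has $u_r^p(i)\ge1/n=4\gamma$, so $g\ge1$ by Lemma B.2.

In a clean epoch, Lemma B.8 gives $u_r^p(G)\ge n-2f$. Credits below $3\gamma$ contribute at most $3/4$ to this sum, and no credit exceeds $1$. Hence at least $n-2f$ good players have credit at least $3\gamma$ in $u_r^p$. By Lemma B.2, $g\ge n-2f>n/3$.

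From time $\tau_r+6H$ until some good player stops, each selected player flips at least once in every six time units. Once they have flipped $L$ coins, all good players accept these coins within three more units, and rule (a) or (b) applies. Thus some good player stops by time $\tau_r+O(H+L/\max\{g,1\})$.

By rule (a), every good player stops within $O(1)$ further time. Six units later it has issued $\mathrm{state}(r+1,0)$. ∎

**Proof of Theorem 6.1.** Lemma B.4 gives the first two conditions of Definition 4.3.

Let $k$ be the index of the first clean epoch. By Lemma B.9, $k$ is finite almost surely, $\mathbb P(k>1)\le n^{-2}$, and $\mathbb E[k-1]\le2n^{-2}$.

We claim that $r_0\le kJ+1$. Suppose not, and let $r$ be an iteration of epoch $k$. By Lemma B.10, all good players issue $\mathrm{state}(r+1,H)$. If $r$ did not fail, all steps $\mathrm{state}(r+1,0)$ would have the same offset $\pm3L$, and the good players would decide in iteration $r+1$. So all $J$ iterations of the epoch fail. Theorem 6.2 and Proposition 6.3 then give
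$$5n\ell^2=J\le3n\ell^2+2n\ell,$$
which is false. This proves the claim.

By Lemma B.4, every good player has decided once it issues $\mathrm{state}(r_0+1,H)$. By Lemma B.10, the latency is at most
$$\tau_{r_0+1}+6H=O\big((k-1)Jn^2+Jn+n^2\big).$$
This is $O(n^2\log^2n)$ when $k=1$, and also in expectation. Without a bound on delays, the same argument with "eventually" in place of each deadline gives termination with probability one.

By Lemma B.4 and line 3 of Algorithm 1, no valid step comes after $\mathrm{state}(r_0+2,H)$ in any player's sequence. Each iteration has at most $2L+n(H+2)=O(n^2)$ valid steps. Their expected total is therefore $O(Jn^2)=O(n^3\log^2n)$, and each one triggers at most $n$ receipts from good players.

Legality and alarms are computed from explicit sums over coins, pairs, and runs. Credits and offsets are rationals whose denominators divide $(n-f)^{HJ}$, so they have polynomial bit length. Local computation is thus polynomial. ∎
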